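# The Worst-Case Horizon of Resilient State Recovery with a Support Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving-horizon resilient estimator must be given a horizon. When the attacked sensors are fixed, $n$ steps suffice for any $n$-state system that is recoverable at all. We determine how many steps can be needed when the $k$ attacked sensors change at every step, and how much a support prior shortens this horizon. We consider exact recovery, by an arbitrary decoder, for noise-free real linear systems that are recoverable at some horizon without a prior. At every step the prior flags $\rho k$ sensors with precision at least $\mathsf{PPV}$. For each $n\ge2$, the worst-case horizon is
$$\Theta_n\Big(\big(1/k+\rho\,(2\,\mathsf{PPV}-1)_+\big)^{-(\lfloor n/4\rfloor+1)}\Big).$$
It therefore has order $k^{\lfloor n/4\rfloor+1}$ for precision up to 50%. For any fixed $\rho>0$ and fixed precision above 50%, it is bounded independently of $k$ and of the number of sensors.

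## 1. Notation and Preliminaries

The number of nonzero entries of a vector $y$ is $\|y\|_0$, and $(\alpha)_+=\max(\alpha,0)$. Constants in $O_n$ and $\Theta_n$ depend only on $n$. The rows $c_1,\dots,c_m$ of $C\in\mathbb R^{m\times n}$ are called sensors. A *form* is a homogeneous polynomial.

An *exponential polynomial* is a function $t\mapsto\sum_\lambda p_\lambda(t)\lambda^t$ on $\mathbb Z$, where the $\lambda$ are distinct nonzero complex numbers and the $p_\lambda$ are polynomials. Its order is the sum of $\deg p_\lambda+1$ over the nonzero $p_\lambda$. We use four known facts.

1. **Independence.** If an exponential polynomial of order at most $W$ vanishes at $W$ consecutive integers, then every $p_\lambda$ is zero.
2. **Schmidt's theorem [9].** There is $Z=Z(n)\ge1$ such that the zero set of any exponential polynomial of order at most $n$ is a union of at most $Z$ sets, each a single integer or a full arithmetic progression. One may take $Z=\exp\exp(70n)$ [10].
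3. **The Ein–Lazarsfeld–Smith theorem [11, Theorem A].** Let $I$ be the ideal of all polynomials vanishing on an algebraic set $Y\subset\mathbb C^n$, and let $q\ge1$ be an integer. A polynomial that vanishes to order at least $nq$ at every point of $Y$ belongs to $I^q$.
4. **Primes [12].** If $p\ge4j\ln(4j)$, then $(p/2,p]$ contains at least $j$ primes.

## 2. Introduction

Resilient estimators use the dynamics of a cyber-physical system to correct corrupted measurements. They collect $T$ consecutive outputs and look for a trajectory that explains all but a few entries of each. The horizon $T$ determines both the amount of stored data and the delay before the first guaranteed estimate.

For a fixed attacked set, Fawzi, Tabuada and Diggavi [2] characterized recoverability, and the Cayley–Hamilton theorem shows that nothing is gained beyond $T=n$. This fails for a moving attacker. Chang, Hu and Tomlin [3] gave a sufficient horizon of order at most $nm$ when the state matrix has distinct positive eigenvalues. For switched systems, Babaali and Egerstedt [4] bounded the related index of pathwise observability by a rapidly growing function of the dimension and the number of modes. Jungers, Kundu and Heemels [5] used Skolem's theorem on zeros of linear recurrences to decide observability under data losses.

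Zheng, Anubi and Dixon [1] allow moving attacks and give the estimator a prior estimate of the attack support. For a given horizon, their error bound for a weighted $\ell_1$ decoder improves when the precision of the prior exceeds 50%. The same threshold appears in compressed sensing [6]. We ask a question that this model raises: *how long must the horizon be, and how does its length depend on the precision of the prior?*

**Contributions.** We determine the order of the worst-case horizon in every fixed dimension $n\ge2$. The setting is noise-free recovery by an arbitrary decoder, for systems that are recoverable at some horizon without the prior. Put
$$g=\rho k\,(2\,\mathsf{PPV}-1)_+,\qquad R=\frac{2k+1}{g+1}.$$
The worst-case horizon is $\Theta_n(R^{\lfloor n/4\rfloor+1})$, uniformly in $k$, $\rho$ and $\mathsf{PPV}$. We also prove the explicit upper bound $(9R)^n$.

To our knowledge, the exponent is new even without a prior. The familiar device of multiplying the sequences together, used in [8] to reprove the covering theorem of Crittenden and Vanden Eynden [7], gives only $O_n(k^{n-1})$ and does not benefit from a prior. We use symbolic powers to replace $k$ by $R$. We then show that a long attack forces the eigenvalues to pair up under one common power, which gives the sharp exponent. Our use of the zeros of linear recurrences follows [5].

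Section 3 reduces the horizon to an observability index. Section 4 proves the lower bound, and Section 5 proves the upper bounds. Section 6 concludes.

## 3. Model Development and Resilience Properties

### 3.1 System Model

Consider the noise-free version of the model in [1],
$$x_{t+1}=Ax_t,\qquad y_t=Cx_t+e_t,\qquad t=0,1,\dots,$$
with $A\in\mathbb R^{n\times n}$. The attack $e_t$ is an arbitrary vector supported within a set $\mathcal T_t$ of $k\ge1$ sensors. The decoder receives $y_t$ and a support prior $\hat{\mathcal T}_t$ satisfying
$$|\hat{\mathcal T}_t|=\rho k,\qquad |\mathcal T_t\cap\hat{\mathcal T}_t|\ge\mathsf{PPV}\rho k. \tag{1}$$
Both right-hand sides are known integers, with $0\le\mathsf{PPV}\le1$ and $\mathsf{PPV}\rho\le1$. In [1] the precision is measured over the whole window. Here it is guaranteed at each step, and the prior is otherwise arbitrary.

The case $\rho=0$ means that there is no prior. We assume $m\ge\max(2k+1,\rho k)$, appending zero rows to $C$ if necessary.

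**Definition 3.1 (Recovery horizon).** The *recovery horizon* is the least $T$ for which some function of $(y_t,\hat{\mathcal T}_t)_{t<T}$ returns $x_0$ for every initial state and all attacks and priors as above. The pair $(A,C)$ is *$k$-resilient* if its recovery horizon without a prior is finite.

### 3.2 Hidden States

**Definition 3.2 (Sparse observability index).** A vector $x$ is *$s$-hidden at time $t$* if $\|CA^tx\|_0\le s$. The index $\nu_s=\nu_s(A,C)$ is the least $T$ such that no nonzero real $x$ is $s$-hidden at all times $t<T$. If there is no such $T$, then $\nu_s=\infty$.

The sets $\{x:\|CA^tx\|_0>s\}$ are open. By compactness of the unit sphere, $\nu_s<\infty$ if and only if no nonzero real vector is $s$-hidden forever. In that case no nonzero complex vector is $s$-hidden forever either, since its real and imaginary parts would be.

**Lemma 3.3 (Horizon with a support prior).** *The recovery horizon equals $\nu_{2k-g}$, where $g=\rho k(2\,\mathsf{PPV}-1)_+$.*

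*Proof.* This is the usual indistinguishability argument [2]. Put $\ell=\mathsf{PPV}\rho k$, so that $g=(2\ell-\rho k)_+\le\ell\le k$. Two attack sets satisfying (1) for the same prior share at least $g$ sensors. If two states produce the same data for $T$ steps, their difference is therefore $(2k-g)$-hidden for $T$ steps.

Conversely, let $x\ne0$ be $(2k-g)$-hidden for $T$ steps. For each $t<T$, cover the support of $CA^tx$ by two $k$-sets $\mathcal T_t,\mathcal T_t'$ with exactly $g$ common elements. Flag those elements and $\ell-g$ further elements of each set. This uses $2\ell-g\le\rho k$ flags, and the remaining flags may be placed anywhere. Write $CA^tx=e_t'-e_t$, with $e_t$ supported in $\mathcal T_t$ and $e'_t$ in $\mathcal T_t'$. Then $x$ under attack $e$ and $0$ under attack $e'$ produce the same data. ∎

**Remark 3.4.** In terms of the parameter $\kappa=1+\rho-2\,\mathsf{PPV}\rho$ of [1], we have $g=k(1-\kappa)_+$.

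It remains to bound $\nu_{2k-g}$ given $\nu_{2k}<\infty$. We treat general integers $0\le s\le S$ and write, from now on,
$$R=\frac{S+1}{S+1-s},\qquad r=\lfloor n/4\rfloor .$$

## 4. Vulnerability Analysis

We construct a system in which, along one trajectory, all sensors are nonzero together only when several rotations are nearly in phase. The main difficulty is to ensure that no other trajectory stays hidden forever.

**Lemma 4.1 (Coupled rotations).** *Let $n=4r\ge4$, and let $p_0,\dots,p_r$ be distinct primes greater than $12r^2$. There is a pair $(A,C)$ with $m\le9r^3\max_i p_i$ sensors such that $A$ is orthogonal with distinct eigenvalues, every $(A,c_j)$ is observable, and*
$$\frac{p_0p_1\cdots p_r}{r(8r)^r}\le\nu_{m-1}<\infty .$$

*Proof.* Let $U_i$ be the planar rotation by $2\pi/p_i$. Put $\xi=(1,0)^\top$ and $u_i(t)=U_i^t\xi$, and let $u_i^\perp(t)$ be $u_i(t)$ rotated by $\pi/2$. The rotates of a nonzero vector under $U_i$ form a regular polygon with an odd number of vertices. Hence a nonzero linear functional vanishes on at most one of them, and takes any given value on at most two.

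*Step 1: the system.* A state is a matrix $X\in\mathbb R^{2\times2r}$, and the dynamics are
$$X\mapsto U_0X\operatorname{diag}(U_1,\dots,U_r)^\top .$$
This map is orthogonal and has the $n$ distinct eigenvalues $\exp(2\pi\mathrm i(\pm1/p_0\pm1/p_a))$, $1\le a\le r$. Its period is $P=p_0\cdots p_r$. By the Chinese remainder theorem, the residues $t_i=t\bmod p_i$ can be chosen independently.

Each sensor has a *slot* $i\in\mathbb Z/p_0\mathbb Z$, a prescribed vector $h\in\mathbb R^{2r}$, and its own free vector $\gamma\in\mathbb R^{2r}$. It reads
$$u_0(i)^\top Xh+u_0^\perp(i)^\top X\gamma . \tag{2}$$

Write $z\in\mathbb R^{2r}$ in planar blocks $z_1,\dots,z_r$. Put $E=2n=8r$, and choose disjoint sets $I_1,\dots,I_r$ of $E$ slots each. Every other slot carries one sensor, with $h=0$. Every slot in $I_a$ carries one sensor for each of the following functionals:
$$h^\top z=u_a^\perp(j)^\top z_a,\qquad 1\le j<p_a, \tag{3}$$
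$$h^\top z=\eta_{b,j}^\top z_b-\big(\eta_{b,j}^\top u_b(j)\big)\,\xi^\top z_a,\qquad b\in\{1,\dots,r\}\setminus\{a\},\quad E\le j<p_b. \tag{4}$$
Here $\eta_{b,j}$ is $u_b(j)$ rotated by $\pi j/p_b^2$, so $\eta_{b,j}^\top u_b(j)\ne0$. The number of sensors is at most $(1+r^2E)\max_i p_i\le9r^3\max_i p_i$.

*Step 2: the free vectors.* Call a sensor with slot $i$ *irregular for $X$* if it reads zero at some time $t$ at which $u_0^\perp(i)^\top X(t)\ne0$. Almost every choice of the free vectors has the following properties.

- **(a)** Every entry of every $\gamma$ is nonzero.
- **(b)** Every sensor observes the state by itself.
- **(c)** For every $X\ne0$, fewer than $n$ sensors are irregular.

Property (a) is clear. Each eigenvector has the form $(1,\pm\mathrm i)^\top z^\top$ with $z\ne0$, and on it (2) is a nonconstant affine function of $\gamma$. There are finitely many eigenvectors up to scale, so the Hautus test gives (b).

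For (c), fix $n$ sensors and one time modulo $P$ for each. Consider the open subset of the unit sphere on which the $n$ corresponding rows $u_0^\perp(i)^\top X(t)$ are nonzero. Over this set, each zero reading imposes one nontrivial affine equation on that sensor's own free vector. The solutions, consisting of $X$ and the $n$ free vectors, form a smooth manifold of dimension
$$(n-1)+n(2r-1)=2rn-1.$$
Its projection to the space $\mathbb R^{2rn}$ of those free vectors has measure zero. A finite union over the sensors and times proves (c). Fix a choice satisfying (a)–(c).

*Step 3: every nonzero state makes all sensors nonzero at some time.* Suppose first that $X$ is not of the form $u_0(i)z^\top$ for any $i$ and $z$. The same holds for every $X(t)$, so only irregular sensors ever read zero.

Along this trajectory, the reading of a sensor has the form
$$u_0(t_0)^\top\sum_{a=1}^r M_au_a(t_a),$$
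where the $2\times2$ matrices $M_a$ are not all zero, by (b). For uniformly random $t$ modulo $P$, the sum vanishes with probability at most $2/\min_i p_i$. Given that it does not, the reading vanishes with probability at most $1/p_0$. Since $3n<\min_i p_i$, property (c) and a union bound give a time with no zero reading.

Otherwise, after moving along the periodic trajectory, we may assume $X=\xi z^\top$ with $z\neq0$. Then $X(t)=u_0(t_0)z(t)^\top$, where $z_b(t)=U_b^{t_b}z_b$. A sensor with slot $i$ reads
$$\cos\phi\; h^\top z(t)+\sin\phi\;\gamma^\top z(t),\qquad \phi=2\pi(t_0-i)/p_0. \tag{5}$$
Fix $a$ with $z_a\ne0$. We choose $t_1,\dots,t_r$ so that all functionals (3) and (4) belonging to $I_a$ are nonzero at $z(t)$, and so that $\gamma^\top z(t)\ne0$ for every irregular sensor.

First choose $t_a$ so that the functionals (3) are nonzero, $\xi^\top z_a(t)\ne0$, and $\gamma_a^\top z_a(t)\ne0$ for every irregular sensor. If a rotate of $z_a$ is parallel to $\xi$, that rotate works by (a). If none is, then no rotate is parallel to any $u_a(j)$. The functionals (3) then never vanish, and the other requirements exclude at most $n<p_a$ values.

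Next choose the $t_b$, $b\ne a$, one at a time. For each irregular sensor, keep the sum of $\gamma_c^\top z_c(t)$ over the blocks $c$ treated so far nonzero. If $z_b=0$, any $t_b$ works, because $\xi^\top z_a(t)\neq0$.

If $z_b\ne0$, the chords of the polygon $\{U_b^tz_b\}$ have directions that are all congruent modulo $\pi/p_b$. The directions of the $\eta_{b,j}$ are pairwise incongruent modulo $\pi/p_b$, so at most one $\eta_{b,j}$ is perpendicular to a chord. The $p_b-E$ functionals (4) therefore exclude at most $p_b-E+1$ values of $t_b$. The irregular sensors exclude at most $2(n-1)=E-2$ more. At least one value remains.

Finally, by (5), each irregular sensor vanishes for at most one $t_0$. Choose $t_0\in I_a$ avoiding these fewer than $n$ values. Any other sensor can vanish only if its slot is $t_0$, and in that case it reads $h^\top z(t)\ne0$. Thus $\nu_{m-1}<\infty$.

*Step 4: one state stays hidden for a long time.* Take $X=\xi z^\top$ with every $z_b=\xi$. At time $t$, a sensor in slot $t_0$ reads $h^\top z(t)$, where $z_b(t)=u_b(t_b)$. One of these sensors reads zero in each of the following cases:

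- $t_0$ lies in no $I_a$, since then $h=0$;
- $t_0\in I_a$ and $t_a\ne0$, by (3);
- $t_0\in I_a$, $t_a=0$, and $t_b\ge E$ for some other block $b$, by (4).

At most $rE^r$ times per period remain. Hence two consecutive times $t<t'$ with no zero reading satisfy $t'-t\ge P/(rE^r)$. The state $X(t+1)$ is $(m-1)$-hidden for $t'-t-1$ steps, so $\nu_{m-1}\ge t'-t$. ∎

**Theorem 4.2 (Long indistinguishable attacks).** *Let $n\ge2$ and $0\le s\le S$. There is a real pair with $n$ states and $S+1$ sensors, each of which observes the state by itself, such that $\nu_S<\infty$ and $\nu_s\ge R$. If $n\ge4$ and $R\ge n^5$, there is such a pair with $\nu_S<\infty$ and*
$$\nu_s\ge (R/n^4)^{\lfloor n/4\rfloor+1}.$$

*Proof.* We first find a pair of dimension at most $n$ with $M\le R$ sensors and a large finite index $\nu_{M-1}$.

For the first claim, take $M=\lfloor R\rfloor$ and the planar rotation $A$ by $\pi/(M+1)$. Take nonzero sensors vanishing on $\xi,A\xi,\dots,A^{M-1}\xi$, respectively. On a nonzero trajectory, each sensor vanishes at most once in $M+1$ consecutive steps. Thus $\nu_{M-1}=M+1\ge R$.

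For the second claim, put $p=R/(9r^3)\ge113r^2$. By Fact 4, the interval $(p/2,p]$ contains $r+1$ primes. Lemma 4.1, in dimension $4r$, gives $M\le R$ and
$$\nu_{M-1}\ge\frac{(p/2)^{r+1}}{r(8r)^r}\ge\Big(\frac{R}{144r^4}\Big)^{r+1}\ge\Big(\frac R{n^4}\Big)^{r+1}.$$

In either case, raise the dimension to $n$ by adding scalar modes with eigenvalues $2,3,\dots$, each entering every sensor with coefficient $1$. The old trajectories are bounded, so a state with a nonzero new coordinate eventually makes all sensors nonzero. The index $\nu_{M-1}$ therefore stays finite, and it does not decrease. Every sensor still observes the state, by the Hautus test.

Now take $S+1-s$ copies of each sensor, and add further copies until there are $S+1$ sensors. Then $\nu_S<\infty$. Whenever an original sensor reads zero, at most $s$ of the new sensors are nonzero. This proves both claims. ∎

**Remark 4.3.** Take $n\ge4$, $k=\lceil n^5/2\rceil$ and $s=S=2k$. The resulting system is recoverable in $n$ steps against $k$ fixed attacks. It is also recoverable against $k$ moving attacks, but without a prior every decoder needs at least $n^{n/4}$ steps.

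## 5. Resilient State Recovery

Throughout this section we assume $\nu_S<\infty$. If $x$ is $s$-hidden at time $t$ and $J$ is a set of at least $S+1$ sensors, then
$$\#\{j\in J:c_jA^tx=0\}\ \ge\ |J|-s\ \ge\ |J|/R. \tag{6}$$

### 5.1 An Explicit Horizon

The product of $S+1$ sensors vanishes at every hidden point of a trajectory. The next lemma replaces this product by a form whose degree depends only on $n$ and $R$. Its proof adapts the standard derivation of the Waldschmidt–Skoda degree bound from Fact 3.

**Lemma 5.1 (Separating form).** *Let $\theta\ge1$, and let $\ell_1,\dots,\ell_M$ be linear forms on $\mathbb C^n$, none vanishing at $z^*$, with $M\ge1$. Suppose that each point of a finite set $\mathcal X$ is a zero of at least $M/\theta$ of them. Then some form of degree $\lfloor2n\theta\rfloor$ vanishes on $\mathcal X$ and not at $z^*$.*

*Proof.* It suffices to find such a form of degree at most $2n\theta$, since we may multiply by a power of $\ell_1$. If $\mathcal X\subseteq\{0\}$, take $\ell_1$. Otherwise put $F=\prod_j\ell_j$ and $\sigma=\lceil M/\theta\rceil$. If $\sigma\le n$, then $M\le n\theta$ and $F$ works.

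If $\sigma>n$, put $q=\lfloor\sigma/n\rfloor\ge\sigma/(2n)$. Let $Y$ be the union of the lines spanned by the nonzero points of $\mathcal X$, and let $I$ be its homogeneous ideal. The form $F$ vanishes to order at least $\sigma\ge nq$ on $Y$, so $F\in I^q$ by Fact 3.

Hence $F$ is a sum of products of $q$ forms in $I$, each product having total degree $M$. One of these products is nonzero at $z^*$. One of its factors has degree at most $M/q\le2n\theta$. ∎

**Theorem 5.2 (Explicit horizon).** *If $\nu_S<\infty$ and $0\le s\le S$, then*
$$\nu_s\le\binom{n-1+\lfloor2nR\rfloor}{n-1}\le(9R)^n .$$

*Proof.* Let $W$ be the binomial coefficient, which is the dimension of the space of forms of degree $\lfloor2nR\rfloor$. Suppose $x\ne0$ is $s$-hidden for $W$ steps. Choose a time $t^*$ and $S+1$ sensors that are nonzero on $A^{t^*}x$. By (6) and Lemma 5.1, there is a form $G$ of this degree with $G(A^tx)=0$ for $t<W$ and $G(A^{t^*}x)\ne0$.

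Apply the Cayley–Hamilton theorem to the operator $G\mapsto G\circ A$. It shows that $G(A^tx)$ satisfies a monic linear recurrence of order $W$. This sequence therefore vanishes for all $t\ge0$, a contradiction. Finally, $W\le(e(1+2R))^n\le(9R)^n$. ∎

### 5.2 The Sharp Exponent

Suppose that a nonzero real $x'$ is $s$-hidden for $T+n$ steps, and put $x=A^nx'$. Then $x\ne0$, since otherwise $x'$ would be $S$-hidden forever. The state $x$ is $s$-hidden for $T$ steps, and its Jordan decomposition gives
$$A^tx=\sum_{\lambda\in\Lambda}\lambda^tP_\lambda(t).$$
Here $\Lambda$ is a nonempty set of nonzero eigenvalues, closed under conjugation. Each $P_\lambda$ is a vector polynomial of degree $d_\lambda-1$, and $\sum d_\lambda\le n$. The leading coefficient $v_\lambda$ of $P_\lambda$ is an eigenvector for $\lambda$.

Say that sensor $j$ *sees* $\lambda$ if $c_jv_\lambda\ne0$. Since $v_\lambda$ is not $S$-hidden forever, at least $S+1$ sensors see each $\lambda$.

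For an integer $q\ge1$, partition $\Lambda$ into *$q$-classes* according to the value of $\lambda^q$. The *leaders* of a class are its members with the largest $d_\lambda$. An eigenvalue is *$q$-isolated* if it is the only leader of its class. If $q$ divides $q'$, then every $q'$-isolated eigenvalue is $q$-isolated.

If $L$ is the set of leaders of a $q$-class, then
$$c_jA^{t+q\tau}x=0\ \text{ for all }\tau\ge0\quad\Longrightarrow\quad\sum_{\lambda\in L}\lambda^tc_jv_\lambda=0. \tag{7}$$
Indeed, for $\lambda\in L$, the coefficient of $\tau^{d_\lambda-1}(\lambda^q)^\tau$ on the left is $q^{d_\lambda-1}$ times this sum, and Fact 1 applies. In particular, a sensor that vanishes on a progression of difference $q$ sees no $q$-isolated eigenvalue.

The next lemma finds one modulus, linear in $R$, that serves for all eigenvalues at once.

**Lemma 5.3 (Common resonance).** *If $T\ge4nZR$, there is an integer $Q\le(4nZ)^nR$ for which no eigenvalue in $\Lambda$ is $Q$-isolated.*

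*Proof.* Start with $Q=1$, and suppose the set $\Lambda_0$ of $Q$-isolated eigenvalues is nonempty. Let $J$ be the set of sensors that see some member of $\Lambda_0$, and put $\sigma=|J|-s$. Call a sensor in $J$ *full* if it sees all of $\Lambda_0$, and *partial* otherwise.

Each member of $\Lambda_0$ is missed by at most $|J|-S-1<\sigma$ sensors of $J$. Thus there are fewer than $n\sigma$ partial sensors. There are at most $|J|\le R\sigma$ full sensors.

By (6), the sensors in $J$ have at least $\sigma T$ zeros in total during $0\le t<T$. Consequently, some sensor has at least $T/(2\theta)$ zeros, where $\theta=n$ if it is partial and $\theta=R$ if it is full.

By Fact 2, one piece of its zero set contains $N\ge T/(2\theta Z)\ge2$ of these times. That piece is a progression, and its difference satisfies
$$q\le T/(N-1)\le2T/N\le4\theta Z.$$
By (7), no eigenvalue seen by this sensor is $Qq$-isolated. Replace $Q$ by $Qq$.

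A partial sensor strictly shrinks $\Lambda_0$ and multiplies $Q$ by at most $4nZ$. A full sensor empties $\Lambda_0$ and multiplies $Q$ by at most $4RZ$. There are at most $n$ steps, and only the last can use a full sensor. ∎

**Theorem 5.4 (Sharp horizon).** *For every real pair with $\nu_S<\infty$ and every $0\le s\le S$,*
$$\nu_s=O_n\big(R^{\lfloor n/4\rfloor+1}\big).$$

*Proof.* It suffices to bound $T$. We may assume $T\ge4nZR$ and take $Q=O_n(R)$ from Lemma 5.3.

Let $d=\max d_\lambda$ and $\Lambda_{\rm top}=\{\lambda:d_\lambda=d\}$. Every member of $\Lambda_{\rm top}$ is a leader and is not $Q$-isolated, so it shares its $Q$th power with another member. Therefore
$$\big|\{\lambda^Q:\lambda\in\Lambda_{\rm top}\}\big|\le\frac n{2d}. \tag{8}$$

Partition $\Lambda_{\rm top}$ into *families*, placing two eigenvalues together when their ratio is a root of unity. Different families have disjoint sets of $Q$th powers. Choose a family $L$ for which $K=\{\lambda^Q:\lambda\in L\}$ is smallest, and put $w=\sum_{\lambda\in L}v_\lambda\ne0$.

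Choose a time $t^*$ and a set $J$ of $S+1$ sensors that are nonzero on $A^{t^*}w$. Write $t^*=\beta+Q\tau^*$ with $0\le\beta<Q$. The vectors $w_\tau=A^{\beta+Q\tau}w$ have coordinates that are linear combinations of the $\mu^\tau$, $\mu\in K$.

Call $\tau\ge0$ *good* if fewer than $|J|/(2R)$ sensors of $J$ vanish on $w_\tau$. Put $D=\lfloor4nR\rfloor$, and let $W$ be the number of distinct products of $D$ elements of $K$, with repetition allowed.

*Every $W$ consecutive values of $\tau$ include a good one.* Otherwise Lemma 5.1, with $\theta=2R$, gives a form $G$ of degree $D$ that vanishes on $W$ consecutive $w_\tau$ and not on $w_{\tau^*}$. But $G(w_\tau)$ is an exponential polynomial of order at most $W$, which contradicts Fact 1.

*Case 1: $d=1$ and there is only one family.* Then $w=x$. By (6), no $\tau$ with $\beta+Q\tau<T$ is good, so $T<QW$.

The elements of $K$ have a common modulus $\varrho$, and $K$ is closed under conjugation. By (8), $K$ contains at most $r$ pairs $\varrho e^{\pm\mathrm i\phi_l}$ of nonreal elements. Every product of $D$ elements has the form $\pm\varrho^D\exp(\mathrm i\sum_l k_l\phi_l)$ with integers $|k_l|\le D$. Thus $W\le2(2D+1)^r$, and $T=O_n(R^{r+1})$.

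*Case 2: $d\ge2$ or there are at least two families.* Now (8) gives $1\le|K|\le r$. Hence $W\le(D+1)^{r-1}$.

Call a time $t\ge0$ *exceptional* for sensor $j$ if $c_jA^tx=0$ but $c_jA^tw\ne0$. Such a time lies in no full progression of zeros of $c_jA^tx$. To see this, suppose it did, and pass to a subprogression through $t$ whose difference $q$ is divisible by the order of every root of unity that is a ratio of members of $\Lambda$. Then $L$ is the set of leaders of a $q$-class, and (7) gives $c_jA^tw=0$, a contradiction.

By Fact 2, each sensor therefore has at most $Z$ exceptional times. If $\tau$ is good and $\beta+Q\tau<T$, then (6) shows that this time is exceptional for more than $|J|/(2R)$ sensors of $J$. There are thus at most $2RZ$ such $\tau$. There are also at least $\lfloor T/(QW)\rfloor$ of them. Consequently,
$$T<(2RZ+1)\,QW=O_n(R\cdot R\cdot R^{r-1}).\qquad∎$$

### 5.3 Resilient Recovery with a Support Prior

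**Corollary 5.5 (Horizon and precision).** *Fix $n\ge2$. Over all $k$-resilient real pairs with $n$ states and any number of sensors, the largest recovery horizon with a prior satisfying (1) is*
$$\Theta_n\Big(\big(1/k+\rho\,(2\,\mathsf{PPV}-1)_+\big)^{-(\lfloor n/4\rfloor+1)}\Big).$$
*If $\rho>0$ and $\mathsf{PPV}>1/2$, it is also at most $\big(18/(\rho(2\,\mathsf{PPV}-1))\big)^n$.*

*Proof.* Apply Lemma 3.3, and take $S=2k$ and $s=2k-g$. Then
$$R=\frac{2+1/k}{1/k+\rho(2\,\mathsf{PPV}-1)_+}.$$
Theorem 5.4 gives the upper bound. The second part of Theorem 4.2 gives the lower bound when $n\ge4$ and $R\ge n^5$. In the remaining cases $R\ge n^{-5r}R^{r+1}$, so its first part suffices. The last claim follows from Theorem 5.2 and $R\le2k/g$. ∎

**Remark 5.6.** The assumption of $k$-resilience is needed for the gain from the prior. If we assume only that recovery is possible *with* the prior, the same theorems apply with $s=S=2k-g$, and the worst case is again $\Theta_n(k^{\lfloor n/4\rfloor+1})$.

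**Remark 5.7.** Superlinear growth in $R$ requires resonance. If no ratio of distinct nonzero eigenvalues is a root of unity, every member of $\Lambda$ is $Q$-isolated for every $Q$. Lemma 5.3 then gives $\nu_s\le\lceil4nZR\rceil+n$.

**Remark 5.8.** With $m$ sensors, $\nu_{m-1}$ is the index of pathwise observability [4] of the system $x_{t+1}=Ax_t$, $y_t=c_{j(t)}x_t$ under arbitrary switching $j(t)$. For a constant state matrix, $m$ scalar output modes and $n\ge2$, its largest finite value is therefore $\Theta_n(m^{\lfloor n/4\rfloor+1})$.

**Remark 5.9.** The lower bounds apply to every decoder, including the weighted $\ell_1$ decoder of [1]. The upper bounds do not assert that this decoder succeeds. At the recovery horizon the unattacked equations have rank $n$, since $k\le2k-g$. One can therefore solve each independent set of $n$ equations and keep the solution whose residuals are compatible with (1). For fixed $n$, this takes a number of arithmetic operations polynomial in $Tm$.

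## 6. Conclusion

For noise-free $k$-resilient systems of fixed dimension $n\ge2$, a moving attacker can force a horizon of order $k^{\lfloor n/4\rfloor+1}$, and no longer. A support prior with precision at most 50% leaves the horizon unchanged. Above 50%, the same power law holds with $k$ replaced by the smaller of $k$ and $1/(\rho(2\,\mathsf{PPV}-1))$.

Several questions remain. The constant in Theorem 5.4 depends on Schmidt's bound and is far larger than the constant in Theorem 4.2, so the sharp behavior when $n$ grows with $k$ is not determined here. Nor have we determined the horizon needed to keep noise amplification below a prescribed level, or the horizon needed by the weighted $\ell_1$ decoder itself.
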